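\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FP}{FP}

\begin{document}

\noindent{\Large\bf Comparison motifs of threshold-linear networks}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The graph of a competitive threshold-linear network compares each synaptic weight with the leak of the presynaptic neuron. Curto, Langdon and Morrison showed that only four graphs, all on at most three nodes, force a full-support fixed point, and they listed the graphs that determine all fixed point supports. We find how far these results extend when arbitrary comparisons among each neuron's outgoing weights and its leak are allowed. Such comparisons force a full-support fixed point exactly when they form a Condorcet cycle. This gives robust motifs of every size $n$, with up to $2^n-1$ fixed points. The rest of the theory meets sharp limits. The largest support on which these comparisons can guarantee a stable fixed point has exactly four neurons. The source--target rule extends to lists of sources and targets, but in the worst case the lists need length $n^{(1/2+o(1))n}$. Finally, recognizing robust motifs becomes coNP-complete.

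\tableofcontents

\section{Introduction}

The synaptic weights of a neural circuit are rarely known precisely. It is more reasonable to hope for ordinal information, namely that a neuron inhibits one of its partners more strongly than another. How much does such information say about the circuit? Can it force a large group of neurons to be active together, and can it force that state to be stable?

We study these questions for threshold-linear networks (TLNs),
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
with a uniform input $\theta>0$. Throughout, networks are \emph{competitive} ($W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$) and \emph{nondegenerate} (see Section~\ref{sec:prelim}). The \emph{support} of a fixed point is its set of active neurons, and $\FP(W)$ is the collection of all supports. We write $A=W-I$, so that the $j$th column of $A$ holds the outgoing weights of neuron $j$ together with its leak $A_{jj}=-1$.

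Curto, Langdon and Morrison \cite{robust} describe $W$ by the graph with an edge $j\to i$ whenever $A_{ij}>A_{jj}$. They proved that a graph forces $[n]\in\FP(W)$ only if it is the singleton, the $2$-clique, the independent set of size $2$, or the $3$-cycle. For $n>1$, a graph forces $[n]\notin\FP(W)$ exactly when it has a source and a target. The graphs that determine all of $\FP(W)$ are the four just named and two feedforward families, DAG1 and DAG2. Their main tool, strong domination, compares two entries $A_{ij}$ and $A_{kj}$ of a column, neither of which need be the leak. In a sequel \cite{geometry}, they view the signs of the differences $W_{ij}-W_{kj}$ as an extension of the graph and work out the possible regimes for $n=3$. Here we allow all comparisons of this kind, for every $n$.

\begin{definition}
A \emph{comparison motif} on $n$ nodes is a tuple $P=(\succ_1,\dots,\succ_n)$ of strict partial orders on $[n]$. A competitive nondegenerate matrix $W$ is \emph{compatible} with $P$ if
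\[
i\succ_j k\quad\Longrightarrow\quad A_{ij}>A_{kj}.
\]
A set $\sigma$ is \emph{possible} if $\sigma\in\FP(W)$ for some compatible $W$, and \emph{guaranteed} if this holds for every compatible $W$. Following \cite{robust}, $P$ is \emph{invariant permitted} if $[n]$ is guaranteed, \emph{invariant forbidden} if $[n]$ is not possible, and \emph{flexible} otherwise. It is \emph{robust} if all compatible $W$ have the same $\FP(W)$.
\end{definition}

A graph is the comparison motif in which $\succ_j$ places the out-neighbors of $j$ above $j$ and the remaining nodes below $j$. At the other extreme, each $\succ_j$ is a total order, which we call a \emph{ranking}. We write $P|_\sigma$ for the motif formed by the orders $\succ_j$, $j\in\sigma$, restricted to $\sigma$. We do not consider comparisons between different columns. Indeed, multiplying the numbers $1+W_{ij}$, $i\ne j$, of one column by a positive factor can reverse such comparisons, but it preserves $\FP(W)$ as long as $W$ stays competitive.

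Our classification uses two notions. We call $P$ \emph{cyclic} if the nodes can be labeled by $\ZZ_n$ so that, for some permutation $\pi$ of $\ZZ_n$, every $\succ_j$ is the ranking
\[
\pi(j)\ \succ_j\ \pi(j)+1\ \succ_j\ \cdots\ \succ_j\ \pi(j)+n-1.
\]
In voting terms, the $n$ rankings form a Condorcet cycle. We call $\pi$ the \emph{top map}. If $\pi(j)=j+1$ for all $j$, then each node ranks itself last, and we call $P$ the \emph{cyclic clique}.

A \emph{dominating pair of size $m\ge1$} consists of two lists of nodes, $t_1,\dots,t_m$ and $s_1,\dots,s_m$, such that for each $j$ there is a permutation $\rho$ with $t_r\succ_j s_{\rho(r)}$ for all $r$. Repetitions are allowed, but no node may occur in both lists. In a graph with $n>1$, a target and a source form a dominating pair of size $1$.

\begin{theorem}\label{thm:classification}
Let $P$ be a comparison motif.
\begin{enumerate}
\item $P$ is invariant permitted if and only if it is cyclic.
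\item $P$ is invariant forbidden if and only if it has a dominating pair.
\end{enumerate}
All other comparison motifs are flexible, and the three cases can be told apart in polynomial time.
\end{theorem}

Part 1 explains the four exceptional graphs of \cite{robust}. They are the first members of an infinite family, and graphs see no more of that family because they cannot totally order a column of length four. Part 1 is also a lower bound: a full-support fixed point cannot be guaranteed if any column leaves even one pair of entries uncompared.

The cyclic motifs turn out to be robust, and they account for the fixed points of all other robust motifs.

\begin{theorem}\label{thm:robust}
\begin{enumerate}
\item Every cyclic motif is robust. Its fixed point supports are the nonempty unions of cycles of its top map.
\item If $P$ is any robust comparison motif, there is a set $\tau$ such that $P|_\tau$ is cyclic and $\FP(W)=\FP(W_\tau)$ for every compatible $W$.
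\end{enumerate}
In particular, the number of fixed points of a robust motif is $2^c-1$ for some $1\le c\le n$, and every such $c$ occurs.
\end{theorem}

For example, the top map $\pi(j)=j$ forces all $2^n-1$ nonempty sets to be supports, whereas the cyclic clique forces a unique fixed point in which all $n$ neurons fire. Since the $2$-clique is always stable, one might expect the cyclic clique to be stable too. This holds for exactly two more sizes.

\begin{theorem}\label{thm:stable}
Let $P$ be a comparison motif. A set $\sigma$ supports a stable fixed point for every compatible $W$ if and only if $\sigma$ is guaranteed, $P|_\sigma$ is the cyclic clique, and $|\sigma|\le4$.
\end{theorem}

Thus every four-neuron network with
\[
-1<W_{j+3,j}<W_{j+2,j}<W_{j+1,j}<0\qquad(j\in\ZZ_4)
\]
has a unique fixed point, which is stable and has full support. No comparison motif, however many nodes it has, guarantees a stable fixed point on a support of five or more neurons.

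Our last theorem shows that the simplicity of the graphical rules in \cite{robust} cannot be retained. Let $m(n)$ be the least number such that every invariant forbidden comparison motif on $n$ nodes has a dominating pair of size at most $m(n)$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item $m(n)=n^{(1/2+o(1))n}$.
\item Deciding whether a comparison motif is robust is coNP-complete.
\end{enumerate}
Both lower bounds hold already when every $\succ_j$ is a ranking.
\end{theorem}

Unless $\mathrm{NP}=\mathrm{coNP}$, then, robust comparison motifs have no description by short, efficiently checkable decompositions like those defining DAG1 and DAG2. The table compares the two settings.

\begin{center}
\begin{tabular}{l|c|c}
 & graphs \cite{robust} & comparison motifs\\ \hline\hline
largest guaranteed support & $3$ & $n$\\
most fixed points of a robust motif & $3$ & $2^n-1$\\
largest guaranteed stable support & $2$ & $4$\\
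size of dominating pair needed & $1$ & $n^{(1/2+o(1))n}$\\
recognizing robust motifs & polynomial time & coNP-complete\\ \hline
\end{tabular}
\end{center}

Several of our ideas have relatives in other fields. Invariant permitted motifs are an ordinal analogue of sign-solvable linear systems \cite{BS}, whose theory has hardness results of its own \cite{KLM}. Linear conditions on single rows or columns that force a positive determinant are studied in \cite{CGP}, and we claim no novelty for the nonsingularity of cyclically ordered matrices. The separation argument behind part 2 of Theorem~\ref{thm:classification} is the one used for ordinal efficiency in social choice \cite{McL,ABB}, where dominated lists also appear \cite{AS}. Conitzer \cite{Con} studies the complexity of a different robustness notion, for mediated equilibria of ordinal games. Part 1 of Theorem~\ref{thm:lower} uses the ill-conditioned matrices of Alon and Vu \cite{AV}.

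Section~\ref{sec:prelim} turns questions about supports into questions about convex cones. Section~\ref{sec:invariant} characterizes guaranteed supports and proves Theorem~\ref{thm:classification} and part 1 of Theorem~\ref{thm:lower}. Section~\ref{sec:robust} treats robust motifs, and Section~\ref{sec:stable} treats stability.

\section{Preliminaries}\label{sec:prelim}

We write $W_\sigma$ for a principal submatrix, $A_j$ for the $j$th column of $A$, $\one$ for the all-ones vector, $\one_U$ for the indicator vector of $U$, and $y(U)=\sum_{i\in U}y_i$.

As in \cite{fp,robust}, $W$ is \emph{nondegenerate} if every $\det(I-W_\sigma)$ is nonzero, and remains nonzero when any one column is replaced by the all-ones vector. These determinants are nonzero polynomials in the weights. Hence any nonempty open set of competitive matrices contains a nondegenerate one.

A vector $x\geq0$ with support $\sigma$ is a fixed point of \eqref{eq:tln} precisely when
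\begin{equation}\label{eq:fp}
(Ax)_i=-\theta\quad(i\in\sigma),\qquad (Ax)_k\le-\theta\quad(k\notin\sigma).
\end{equation}
All entries of $A$ are negative, so $\theta$ can be absorbed by rescaling $x$. Thus a nonempty set $\sigma$ is in $\FP(W)$ if and only if, for some $x\ge0$ with support $\sigma$, the vector $Ax$ attains its maximum at every index in $\sigma$. The fixed point is \emph{stable} if every eigenvalue of $A_\sigma$ has negative real part.

Fix a comparison motif $P$. An \emph{up-set} of $\succ_j$ is a set $U$ such that $k\in U$ and $i\succ_j k$ imply $i\in U$. The up-sets of a ranking are its prefixes. Define
\begin{align*}
C_j&=\{v\in\RR^n: v_i>v_k\text{ whenever }i\succ_j k\},\\
D_j&=\{y\in\RR^n: y([n])=0\text{ and }y(U)\ge0\text{ for every up-set $U$ of $\succ_j$}\}.
\end{align*}
The closure of the open convex cone $C_j$ is generated by $\pm\one$ and the indicators of up-sets. So $D_j$ is the dual cone of $C_j$, and every nonzero $y\in D_j$ satisfies $y\cdot v>0$ on $C_j$. Conversely to $A_j\in C_j$, any vectors $v_j\in C_j$ give a competitive matrix that obeys the comparisons in $P$: for small $\varepsilon>0$, take
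\begin{equation}\label{eq:normalize}
A_j=-\one+\varepsilon\big(v_j-(v_j)_j\one\big).
\end{equation}

A \emph{test} for a nonempty set $\sigma$ is a nonzero vector $y$ with $y([n])=0$ and $y_k\ge0$ for all $k\notin\sigma$. We also put $C_\sigma=\sum_{j\in\sigma}C_j$ and
\[
Z_\sigma=\{z\in\RR^n:z_i=0\text{ for }i\in\sigma,\ z_k<0\text{ for }k\notin\sigma\}.
\]

\begin{lemma}\label{lem:tests}
Let $\sigma\subseteq[n]$ be nonempty.
\begin{itemize}
\item[(i)] The following are equivalent: $\sigma$ is possible; no test for $\sigma$ lies in $\bigcap_{j\in\sigma}D_j$; the cone $C_\sigma$ meets $Z_\sigma$.
\item[(ii)] Suppose $y$ is a test for $\sigma$, and each $\succ_j$ with $j\in\sigma$ has an up-set $U$ with $y(U)>0$. Then $\sigma$ is not guaranteed.
\end{itemize}
\end{lemma}

\begin{proof}
If $x$ is a fixed point with support $\sigma$ and $y$ is a test, then \eqref{eq:fp} gives
\[
\sum_{j\in\sigma}x_j\,(y\cdot A_j)=\sum_{k\notin\sigma}y_k\big((Ax)_k+\theta\big)\le0 .
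\]
So $\sigma\notin\FP(W)$ whenever $y\cdot A_j>0$ for all $j\in\sigma$. In (ii), we can arrange these open conditions by choosing $v_j\in C_j$ near $\one_U$ in \eqref{eq:normalize}. This proves (ii). If instead $y\in\bigcap_{j\in\sigma}D_j$, they hold for every compatible $W$, so $\sigma$ is not possible.

Next suppose $C_\sigma$ and $Z_\sigma$ are disjoint. Both are convex and closed under positive scaling, so some $y\neq0$ is nonnegative on $C_\sigma$ and nonpositive on $Z_\sigma$. Then $y$ is a test lying in $D_j$ for each $j\in\sigma$.

Finally, suppose $\sum_{j\in\sigma}v_j=z\in Z_\sigma$ with $v_j\in C_j$. We may perturb all but one of the $v_j$ freely while keeping the sum fixed. So we may assume that the restrictions to $\sigma$ of these $|\sigma|-1$ vectors and of $\one$ form a basis of $\RR^\sigma$. Choose $v_k\in C_k$ arbitrarily for $k\notin\sigma$, and define $A$ by \eqref{eq:normalize}. Then $A\one_\sigma=\varepsilon z-c\one$ with $c>0$, so a multiple of $\one_\sigma$ satisfies \eqref{eq:fp} with strict inequalities. If $A_\sigma u=0$, then $\sum_j u_jv_j$ is constant on $\sigma$. This forces $u$ to be constant, and then $u=0$ because $c>0$. Hence $A_\sigma$ is invertible, and the fixed point persists for all nearby matrices, including nondegenerate ones.
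\end{proof}

The last condition in (i) is the feasibility of a linear program, since by scaling we may require each strict inequality to hold with margin $1$. Whether $\sigma$ is possible can therefore be decided in polynomial time.

We say that $i$ \emph{dominates} $k$ \emph{over} $\sigma$ if $i\succ_jk$ for all $j\in\sigma$. If this happens for some $k\in\sigma$, then the test $e_i-e_k$ shows that $\sigma$ is not possible. This is the strong domination rule of \cite{robust}.

\section{Invariant permitted and invariant forbidden motifs}\label{sec:invariant}

\subsection{Guaranteed supports}

The following proposition describes all guaranteed supports, whether full or not.

\begin{proposition}\label{prop:guaranteed}
A nonempty set $\sigma$ is guaranteed if and only if $P|_\sigma$ is cyclic and every $k\notin\sigma$ is dominated over $\sigma$ by some node of $\sigma$.
\end{proposition}

We prove necessity in two lemmas. Note that if $\sigma$ is guaranteed, it stays guaranteed when each $\succ_j$ is replaced by a linear extension, because this only shrinks the set of compatible matrices.

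\begin{lemma}\label{lem:cyclic}
If $\sigma$ is guaranteed, then $P|_\sigma$ is cyclic.
\end{lemma}

\begin{proof}
Let $m=|\sigma|$; we may assume $m\ge2$. Suppose first that all the orders are rankings. If $y\neq0$ is supported in $\sigma$ and has sum zero, then $-y$ is a test. Lemma~\ref{lem:tests}(ii) therefore gives:
\begin{itemize}
\item[($*$)] for every such $y$, some $j\in\sigma$ has all prefix sums of $y$ along $\succ_j$ nonnegative.
\end{itemize}
Taking $y=me_a-\one_\sigma$ shows that each $a\in\sigma$ is the top node of one of the $m$ rankings in $P|_\sigma$, and hence of exactly one. Denote that ranking by $>_a$.

Let $a,b,c\in\sigma$ be distinct. We claim that $c>_ab$ and $c>_ba$ cannot both hold. If they do, choose $\eta>0$ with $(m-3)\eta<1$, and set
\[
y_a=y_b=1,\qquad y_c=-2+(m-3)\eta,\qquad y_i=-\eta\ \text{ for the other }i\in\sigma.
\]
In $>_a$ and in $>_b$, the prefix ending at $c$ has sum at most $-1+(m-3)\eta<0$. All the other rankings start with a negative entry. This contradicts ($*$).

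By the claim, the restrictions of $>_a$, $>_b$, $>_c$ to $\{a,b,c\}$ have three different middle elements. They are thus the three rotations of one cyclic order on this triple, and any one of them determines the other two.

Label $\sigma$ so that $>_1$ is $1,2,\dots,m$. Every triple containing $1$ then has its natural cyclic order. For $1<a<b<c$, the triples $\{1,b,c\}$ and $\{1,a,b\}$ give $c>_b1>_ba$, so $\{a,b,c\}$ has its natural cyclic order too. It follows that $>_a$ is $a,a+1,\dots,a-1$ for every $a$. So $P|_\sigma$ is cyclic.

Now allow partial orders. Every choice of linear extensions is cyclic on $\sigma$. In a cyclic motif, each ranking is determined by the others, since they reveal the cyclic order and the one unused top node. If $\succ_j$, with $j\in\sigma$, left two nodes of $\sigma$ uncompared, it would have two linear extensions that differ on $\sigma$. Fixing extensions of the other orders gives a contradiction.
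\end{proof}

\begin{lemma}\label{lem:survival}
If $\sigma$ is guaranteed and $k\notin\sigma$, then some node of $\sigma$ dominates $k$ over $\sigma$.
\end{lemma}

\begin{proof}
Each $\succ_j$ has a linear extension that places above $k$ only the nodes that were already above $k$. So we may assume that all the orders are rankings. By Lemma~\ref{lem:cyclic}, we can identify $\sigma$ with $\ZZ_m$ and index the rankings of its nodes by their top element $a$ within $\sigma$. Let $L_a$ be the set of nodes of $\sigma$ that lie below $k$ in ranking $a$. It is either empty or an arc ending at $a-1$.

Suppose no node of $\sigma$ dominates $k$. Then the $L_a$ cover $\ZZ_m$. Take a minimal subcover $\{L_a\}_{a\in T}$. For $a\in T$, let $a^-$ be the preceding element of $T$ in the cyclic order, and let $I_a$ be the arc from $a^-$ to $a-1$. (If $|T|=1$, then $a^-=a$ and $I_a=\ZZ_m$.) These arcs partition $\sigma$.

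We claim that $I_a\subseteq L_a$. If not, then $a^-\notin L_a$, so $a^-\in L_c$ for some other $c\in T$. But then $L_a\subseteq I_a\subseteq L_c$, contradicting minimality.

Define $y$ to be $1$ on $\{k\}\cup(\sigma\setminus T)$ and $0$ outside $\sigma\cup\{k\}$. Choose the remaining entries $y_{a^-}$ so that $y(I_a)=-1/|T|$ for each $a\in T$. Then $y$ is a test. For $a\notin T$, the first node of $\sigma\cup\{k\}$ in ranking $a$ is $a$ or $k$, and the prefix ending there has sum $1$. For $a\in T$, the nodes of $I_a$ come last among $\sigma\cup\{k\}$, and the prefix that stops just before them has sum $1/|T|$. By Lemma~\ref{lem:tests}(ii), $\sigma$ is not guaranteed.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:guaranteed}]
Only sufficiency remains. Let $W$ be compatible, identify $\sigma$ with $\ZZ_m$, and let $\pi$ be the top map of $P|_\sigma$. For $m\ge2$, consider the matrix
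\[
L_{aj}=A_{aj}-A_{a+1,j}\qquad(a,j\in\ZZ_m).
\]
Its columns sum to zero, and $L_{aj}>0$ unless $a=\pi(j)-1$. After a permutation of its columns, $L$ therefore has positive off-diagonal entries and zero column sums. By the Perron--Frobenius theorem, it has a positive null vector $x$. For $m=1$, take $x=1$.

Extend $x$ by zero outside $\sigma$. Then $Ax$ is constant on $\sigma$. If $i\in\sigma$ dominates $k\notin\sigma$, then $(Ax)_k<(Ax)_i$. Hence $\sigma\in\FP(W)$.
\end{proof}

\subsection{Dominating pairs and proof of Theorem~\ref{thm:classification}}

Let $D=\bigcap_{j\in[n]}D_j$. Two lists of length $m$ with no node in common correspond to a nonzero integer vector $y=\sum_re_{t_r}-\sum_re_{s_r}$ with sum zero, and $m=\frac12\|y\|_1$.

\begin{lemma}\label{lem:hall}
The two lists form a dominating pair if and only if $y\in D$.
\end{lemma}

\begin{proof}
If $t\succ_js$, then $e_t-e_s\in D_j$. This gives the forward direction. Conversely, let $y\in D_j$, and take any collection $S$ of entries of the second list. Let $U$ be the smallest up-set of $\succ_j$ containing these nodes. Since $y(U)\ge0$, at least $|S|$ entries of the first list lie in $U$. Each is strictly above some member of $S$, because the lists share no node. Hall's theorem now provides the required matching.
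\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:classification}]
Part 1 is Proposition~\ref{prop:guaranteed} with $\sigma=[n]$. By Lemma~\ref{lem:tests}(i), $P$ is invariant forbidden if and only if $D\neq\{0\}$. As $D$ is a rational polyhedral cone, this holds if and only if $D$ contains a nonzero integer vector. Part 2 now follows from Lemma~\ref{lem:hall}. Cyclicity can be checked directly, and invariant forbidden motifs are recognized by the linear program of Section~\ref{sec:prelim}.
\end{proof}

\subsection{The size of dominating pairs}

We use the following theorem of Alon and Vu \cite{AV}: the largest absolute value of an entry of $H^{-1}$, over all invertible $d\times d$ matrices $H$ with entries in $\{0,1\}$, is $d^{(1/2+o(1))d}$. The task is to impose almost $n$ equations using only $n$ rankings, although a prefix of a ranking imposes only an inequality.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}, part 1]
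\underline{Upper bound.} The cone $D$ contains no line, because its nonzero elements are positive on $C_1$. If $D\ne\{0\}$, it has an extreme ray, which is cut out by $n-1$ independent equations with coefficients in $\{0,1\}$. By Cramer's rule and Hadamard's inequality, this ray contains a nonzero integer vector with entries at most $n^{(n-1)/2}$ in absolute value. So $m(n)\le n^{(n+1)/2}$.

\underline{Lower bound.} Put $d=n-\lceil\kappa\log n\rceil$ for a large constant $\kappa$. Choose an invertible $0/1$ matrix $H$ of size $d$ and indices $i,k$ with $|(H^{-1})_{ik}|=d^{(1/2+o(1))d}$. Begin with nodes $0,1,\dots,d$. For $l\in[d]$, let $U_l=\{c\in[d]:H_{lc}=1\}$, and add node $0$ to $U_k$. Then
\begin{equation}\label{eq:H}
y(U_l)=0\ \text{ for all }l\quad\Longleftrightarrow\quad (y_1,\dots,y_d)^T=-y_0H^{-1}e_k .
\end{equation}
Write $f(y)=\sum_ly(U_l)$. Its coefficients are integers between $0$ and $d$. Expanding them in binary gives $f(y)=\sum_r2^ry(V_r)$ for $O(\log n)$ sets $V_r$.

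We next add \emph{auxiliary} nodes. Each such node $u$ comes with a set $E_u$ of earlier nodes and the equation $y(E_u\cup\{u\})=0$. Taking $E_u=\emptyset$ produces the value $0$. From a node with value $\varphi$, four new nodes produce the values
\[
-\varphi,\qquad-\varphi,\qquad-y(V_r),\qquad 2\varphi+y(V_r).
\]
By Horner's scheme, $O(\log n)$ auxiliary nodes suffice to obtain a node $u^*$ for which the equations imply $y_{u^*}=f(y)$. Add one \emph{balancing} node, and then \emph{idle} nodes $w_1,w_2,\dots$ until there are $n$ nodes in all. There is a unique vector $y^*$ that has $y_0^*=1$, satisfies the equations in \eqref{eq:H} and the auxiliary equations, vanishes on the idle nodes, and has sum zero.

For a set $U$ with $y^*(U)=0$, let $R(U)$ be a ranking that lists $U$ and then its complement $U^c$, each in nonincreasing order of $y^*$. All prefix sums of $y^*$ along $R(U)$ are nonnegative. We use the following rankings:
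\begin{itemize}
\item $R(U_l)$ for each $l\in[d]$, and $R(\{u^*\}^c)$;
\item $R(U)$ and $R(U^c)$ for $U=E_u\cup\{u\}$, for each auxiliary node $u$;
\item one ranking that begins $w_1,w_2,\dots$ and one that ends $\dots,w_2,w_1$, both listing the other nodes in nonincreasing order of $y^*$.
\end{itemize}
These are $d+O(\log n)$ rankings, where the implied constant does not depend on $\kappa$. For large $\kappa$ there are at most $n$ of them. Assign them to the nodes, with repetitions as needed. Then $y^*\in D$, so the motif is invariant forbidden.

Now let $y\in D$. The third group of rankings forces $y$ to vanish on the idle nodes, and the second forces the auxiliary equations. The first gives $y(U_l)\ge0$ for all $l$ and $\sum_ly(U_l)=y_{u^*}\le0$. So every $y(U_l)$ is zero, and $y=y_0y^*$. If $y$ is a nonzero integer vector, then $|y_0|\ge1$. By Lemma~\ref{lem:hall}, every dominating pair has size at least $|y^*_i|=|(H^{-1})_{ik}|=n^{(1/2+o(1))n}$.
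\end{proof}

\section{Robust motifs and the proofs of Theorems~\ref{thm:robust} and~\ref{thm:lower}}\label{sec:robust}

A motif is robust precisely when every possible set is guaranteed. We first use this to find the fixed points of a robust motif, and then show that the condition is hard to check.

\begin{proof}[\bf Proof of Theorem~\ref{thm:robust}]
Let $P$ be cyclic with top map $\pi$, and let $\sigma$ be possible. If some $a\in\sigma$ were not in $\pi(\sigma)$, then $a-1$ would dominate $a$ over $\sigma$. So $\sigma\subseteq\pi(\sigma)$, which means that $\sigma$ is a union of cycles of $\pi$. Conversely, suppose $\pi(\sigma)=\sigma\ne\emptyset$. Then $P|_\sigma$ is cyclic. Each $k\notin\sigma$ is dominated over $\sigma$ by the last node of $\sigma$ that precedes it in the cyclic order. By Proposition~\ref{prop:guaranteed}, $\sigma$ is guaranteed. This proves part 1.

Now let $P$ be robust. Choose linear extensions of its orders. The resulting motif $P'$ is robust and has the same supports. Let $\pi(j)$ be the top node of the $j$th ranking of $P'$; the map $\pi$ need not be a permutation.

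If $\sigma$ is a support, then it is guaranteed for $P'$. By Proposition~\ref{prop:guaranteed}, no node outside $\sigma$ is the top choice of a node in $\sigma$, and $P'|_\sigma$ is cyclic. So $\pi$ permutes $\sigma$. Conversely, let $\sigma$ be a nonempty union of cycles of $\pi$. A test lying in all the cones $D_j$ of $P'$, $j\in\sigma$, would be nonnegative on $\pi(\sigma)=\sigma$, and hence everywhere. No such test exists, so $\sigma$ is possible and is therefore a support.

The supports are thus exactly the nonempty unions of cycles of $\pi$. Let $\tau$ be the union of all the cycles. It is guaranteed for $P$, so $P|_\tau$ is cyclic, with top map $\pi|_\tau$. Part 1 now gives $\FP(W)=\FP(W_\tau)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}, part 2]
A set that is possible but not guaranteed certifies that $P$ is not robust. Such a certificate can be checked in polynomial time by Lemma~\ref{lem:tests}(i) and Proposition~\ref{prop:guaranteed}. So the problem is in coNP.

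For hardness, take a formula in conjunctive normal form with $N\geq1$ variables. We build a motif that is robust if and only if the formula is unsatisfiable. It has three kinds of nodes:
\begin{itemize}
\item two \emph{literal nodes} $\ell',\ell''$ for each of the $2N$ literals $\ell$;
\item two \emph{mirror nodes};
\item \emph{guards} $p_i,q_i$ for each variable $i$, and a guard $g_\Gamma$ for each clause $\Gamma$.
\end{itemize}
Each guard and each mirror node ranks all guards above all non-guards, with $p_1$ first. The two mirror nodes rank the non-guards in opposite orders. If $\ell$ is a literal of variable $i$, with negation $\bar\ell$, then $\ell'$ and $\ell''$ rank the nodes in four consecutive blocks, ordered arbitrarily within each block:
\begin{enumerate}
\item all guards that are not in block 3;
\item all non-guards other than $\bar\ell'$ and $\bar\ell''$;
\item the guards $g_\Gamma$ with $\ell\in\Gamma$, together with $p_i$ (for $\ell'$) or $q_i$ (for $\ell''$);
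\item the nodes $\bar\ell'$ and $\bar\ell''$.
\end{enumerate}
The set $\{p_1\}$ is guaranteed, since $p_1$ ranks itself first.

\underline{Case 1}: the formula is unsatisfiable. Suppose that $\sigma\ne\{p_1\}$ is possible. If $\sigma$ consisted of guards, then $p_1$ would dominate one of its members over $\sigma$. So $\sigma$ contains a non-guard $c$. For each clause $\Gamma$, the guard $g_\Gamma$ does not dominate $c$ over $\sigma$. Hence $\sigma$ contains a node of some literal in $\Gamma$.

As the formula is unsatisfiable, $\sigma$ must contain nodes $u,\bar u$ of the two opposite literals of some variable $i$. Consider the test
\[
y=e_{p_i}+e_{q_i}-e_u-e_{\bar u}.
\]
In the four rankings belonging to variable $i$, its nonzero entries fall one in each block, with signs $+,-,+,-$. In every other ranking, both guards lie above $u$ and $\bar u$. So $y$ lies in every $D_j$, contradicting Lemma~\ref{lem:tests}(i). Thus $\{p_1\}$ is the only possible set, and the motif is robust.

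\underline{Case 2}: the formula has a satisfying assignment. Let $\sigma$ consist of the $2N$ nodes of the true literals and the two mirror nodes. Let $z$ be the sum, over those $2N$ literal nodes, of the indicator vector of blocks 1 and 2. Then $z_i=2N$ for $i\in\sigma$. Every node outside $\sigma$ lies in block 3 or block 4 of some true literal node, so $z_k<2N$ for $k\notin\sigma$.

Suppose a test $y$ lies in $D_j$ for all $j\in\sigma$. Then
\[
0\le y\cdot z=\sum_{k\notin\sigma}y_k(z_k-2N),
\]
so $y$ vanishes outside $\sigma$. The mirror nodes rank $\sigma$ in opposite orders, so each prefix sum of $y$ in one of these orders is both nonnegative and nonpositive. This gives $y=0$, a contradiction. Hence $\sigma$ is possible. It is not guaranteed, because the mirror nodes rank $p_1\notin\sigma$ first. So the motif is not robust.
\end{proof}

\section{Stability and the proof of Theorem~\ref{thm:stable}}\label{sec:stable}

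Write $M=I-W=-A$. Let $M[S]$ be the principal minor on $S$, and let $E_r$ be the sum of the principal minors of size $r$. For a motif of size $m$, the eigenvalues of $A$ are the roots of
\[
\det(\lambda I+M)=\lambda^m+E_1\lambda^{m-1}+\dots+E_m,\qquad E_1=m.
\]

\begin{lemma}\label{lem:unstable}
Suppose a cyclic motif of size $m$ is not the cyclic clique, or has $m\ge5$. Then for some compatible $W$, the matrix $A$ has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
If the motif is not the cyclic clique, then some ranking $\succ_j$ ends with a node $i\neq j$. Let $W_{ij}\to-\infty$ with all other weights fixed. Then $E_2=\sum_{a<b}(1-W_{ab}W_{ba})$ becomes negative. A monic real polynomial with a negative coefficient has a root with positive real part.

For the cyclic clique, the closure of the set of compatible matrices contains $A=\Pi-\one\one^T$, where $\Pi$ is the permutation matrix with $\Pi_{j+1,j}=1$. This matrix has the eigenvalue $e^{2\pi\sqrt{-1}/m}$, whose real part is positive when $m\ge5$. In both cases the conclusion survives small perturbations.
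\end{proof}

For $m=4$, the same limiting matrix has eigenvalues on the imaginary axis. The estimates in the next proof must therefore be exact in that limit.

\begin{proposition}\label{prop:four}
If $W$ is compatible with the cyclic clique of size $m\le4$, then all eigenvalues of $A$ have negative real part.
\end{proposition}

\begin{proof}
The case $m=1$ is trivial. For $m\ge2$, with indices in $\ZZ_m$, we have
\[
0<M_{j+1,j}<M_{j+2,j}<\dots<M_{jj}=1 .
\]
Put $\alpha_j=1-M_{j+1,j}\in(0,1)$ and $K_{ij}=M_{ij}-M_{i+1,j}$. The matrix $K$ has diagonal entries $\alpha_j$, negative off-diagonal entries, and zero column sums. Its proper principal submatrices are strictly diagonally dominant by columns, so they have positive determinants and nonnegative inverses \cite[Chapter 6]{BP}. Taking a Schur complement gives
\begin{equation}\label{eq:fischer}
K[S]\le\alpha_a\,K[S\setminus\{a\}]\qquad(a\in S\subsetneq\ZZ_m).
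\end{equation}

Let $T_r=K[\ZZ_m\setminus\{r\}]>0$. Because the columns of $K$ sum to zero, every cofactor in its $r$th column equals $T_r$. Fix $k$. Replacing row $i$ of $M$ by row $i$ of $K$, for all $i\ne k$, preserves the determinant. Expanding along row $k$ then gives
\begin{equation}\label{eq:det}
\det M=\sum_rM_{kr}T_r\qquad\text{for every }k.
\end{equation}
Every principal submatrix of $M$ is again compatible with a cyclic clique. So all principal minors of $M$ are positive, and so are all the $E_r$. This settles $m=2$. For $m=3$,
\[
E_3=E_2-2+M_{12}M_{23}M_{31}+M_{13}M_{32}M_{21}<E_2,
\]
so the Routh--Hurwitz condition $3E_2>E_3$ holds.

For $m=4$, the remaining Routh--Hurwitz condition is $4E_2E_3>E_3^2+16E_4$. Set $s=\alpha_1+\alpha_3$ and $s'=\alpha_2+\alpha_4$. It suffices to prove
\begin{equation}\label{eq:sandwich}
\frac{4E_4}{E_3}\ \le\ s+s'-\frac{ss'}4\ <\ E_2-\frac{E_3}4 .
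\end{equation}

\underline{The first inequality.} Let $\Phi=\sum_jK[j,j+1]$. Apply \eqref{eq:det} to the principal submatrix on $\{j,j+1,j+2\}$ with $k=j+2$, and keep only the term $r=k$. The difference matrix of this submatrix agrees with $K$ on $\{j,j+1\}$, so we get $M[j,j+1,j+2]\ge K[j,j+1]$. Hence $E_3\ge\Phi$.

Define $h=(1/\alpha_1+1/\alpha_3)^{-1}$ and $h'=(1/\alpha_2+1/\alpha_4)^{-1}$. By \eqref{eq:fischer},
\[
\frac{T_4}{\alpha_3}\le K[1,2],\qquad\frac{T_4}{\alpha_1}\le K[2,3],\qquad\frac{T_2}{\alpha_1}\le K[3,4],\qquad\frac{T_2}{\alpha_3}\le K[4,1].
\]
Adding these gives $T_2+T_4\le h\Phi$. In the same way, $T_1+T_3\le h'\Phi$.

All entries of $M$ are at most $1$, so \eqref{eq:det} with $k=r+1$ gives $E_4\le\sum_aT_a-\alpha_rT_r$ for each $r$. Average the cases $r=1$ and $r=3$ with weights $h/\alpha_1$ and $h/\alpha_3$, which sum to $1$. Since $h<1$, this yields
\[
E_4\le(1-h)(T_1+T_3)+T_2+T_4\le\big(1-(1-h)(1-h')\big)E_3 .
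\]
Finally, $h\le s/4<1$ and $h'\le s'/4<1$ by the inequality of harmonic and arithmetic means. The first inequality in \eqref{eq:sandwich} follows.

\underline{The second inequality.} Using $M_{13},M_{31}<1$, we find
\begin{align*}
M[1,2,3]&=M[1,3]+M_{12}M_{23}M_{31}+M_{13}M_{32}M_{21}-M_{12}M_{21}-M_{23}M_{32}\\
&<M[1,3]+(M_{12}-M_{32})(M_{23}-M_{21})\\
&<M[1,3]+\alpha_1\alpha_2 .
\end{align*}
The last step uses $0<M_{12}-M_{32}<\alpha_2$ and $M_{23}-M_{21}<\alpha_1$. Put $\mu=M[1,3]+M[2,4]>0$. Summing over the four cyclic shifts gives $E_3<ss'+2\mu$. Also $M[j,j+1]=1-M_{j+1,j}M_{j,j+1}>\alpha_j$, so $E_2>s+s'+\mu$. Together these give the second inequality in \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:stable}]
Sufficiency follows from Proposition~\ref{prop:four} applied to $W_\sigma$. For necessity, $\sigma$ is certainly guaranteed, so $P|_\sigma$ is cyclic by Proposition~\ref{prop:guaranteed}. Suppose it is not a cyclic clique of size at most $4$. By Lemma~\ref{lem:unstable}, some $W_\sigma$ compatible with $P|_\sigma$ gives an $A_\sigma$ with an eigenvalue of positive real part.

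A strictly order-preserving function with negative values extends, one node at a time, from any subset of a finite partially ordered set to the whole set. Extending each column in this way gives a competitive matrix $W$ that obeys all the comparisons in $P$. After a small perturbation, $W$ is nondegenerate and its fixed point on $\sigma$ is still unstable.
\end{proof}

\end{document}
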